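# Representer theorems for penalized kernel sum-of-squares with a single reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric conformal prediction bands can be learned by optimizing over two positive operators, coupled by a penalty that favors symmetric bands. Allain, Da Veiga and Staber (2026) proved that this infinite-dimensional problem has a unique solution, described by two $n\times n$ matrices. We give a simpler proof of their theorem. By strong convexity, the objective has exactly one minimizer. Reflecting across the span of the data does not change the objective, so the minimizer is block diagonal. Its second block only adds cost, so it is zero. The argument covers both of their penalties and the unpenalized problem at once. It uses neither the projection inequality for spectral regularizers nor the compactness argument of the earlier proof.

## 1 Introduction

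A prediction that informs a costly decision should come with an error bar. Split conformal prediction (Papadopoulos et al., 2002) supplies one, with finite-sample coverage for exchangeable data. Coverage alone does not make the interval informative: its width should follow the local noise level, and its two sides should differ when the noise is skewed.

The two half-widths are non-negative functions, so they can be learned with the kernel sum-of-squares (kSoS) model of Marteau-Ferey et al. (2020). After work on symmetric bands by Liang (2021) and Allain et al. (2025), Allain et al. (2026) proposed to learn one kSoS function for each side and to penalize their difference. Their main theorem (Theorem 3.3 there) is a representer theorem, which turns this problem into a finite semi-definite program (SDP).

Their proof first extends the theory of Marteau-Ferey et al. (2020) to several operators, importing three lemmas from that work. It then revisits the extension for the penalty that couples the operators. To our knowledge, this is the only earlier proof of the coupled statement.

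**Contributions.** Section 2 recalls the learning problem and the related literature. In Section 3, we state the representer theorem and explain how to obtain it by reversing the usual order of the argument: uniqueness comes first, and the finite representation follows from it. The proof is in Appendix A.1. Beyond basic Hilbert space theory and the spectral theorem, it needs two standard facts, and we prove both.

## 2 Kernel sum-of-squares and representer theorems

**Asymmetric prediction bands.** Fix data $(X_i,Y_i)_{i\in[n]}$ and a predictor $\widehat m$, with residuals $r_{\mathrm{up},i}=-r_{\mathrm{low},i}=Y_i-\widehat m(X_i)$. For $s\in\{\mathrm{low},\mathrm{up}\}$, let $\mathcal H_s$ be a real reproducing kernel Hilbert space with kernel $k_s(x,x')=\langle\phi_s(x),\phi_s(x')\rangle$. Write $\mathcal S_+(\mathcal H_s)$ for its bounded self-adjoint positive semi-definite (PSD) operators. Each such operator defines a non-negative function
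$$f_{\mathcal A_s}(x)=\langle\phi_s(x),\mathcal A_s\phi_s(x)\rangle .$$
Before calibration, the band is $[\widehat m-f_{\mathcal A_{\mathrm{low}}},\ \widehat m+f_{\mathcal A_{\mathrm{up}}}]$, where $\mathcal A=(\mathcal A_{\mathrm{low}},\mathcal A_{\mathrm{up}})$ solves
$$
\begin{aligned}
\inf_{\mathcal A_s\in\mathcal S_+(\mathcal H_s)}\quad&\frac bn\sum_{s}\sum_{i=1}^n f_{\mathcal A_s}(X_i)+\sum_s\Omega_s(\mathcal A_s)+\mathcal P(\mathcal A)\\
\text{s.t.}\quad&f_{\mathcal A_s}(X_i)\ge r_{s,i}\quad\text{for all } s \text{ and } i.
\end{aligned}\tag{1}
$$
Here $\Omega_s(\mathcal T)=\lambda_{s1}\|\mathcal T\|_\star+\lambda_{s2}\|\mathcal T\|_F^2$ combines the nuclear and Frobenius (Hilbert–Schmidt) norms. Norms may be infinite, and a term with weight zero is omitted.

**Symmetric penalization.** Besides $\mathcal P=0$, Allain et al. (2026) consider two choices. When both sides share the same space and feature map, the *operator penalty* is
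$$\mathcal P(\mathcal A)=\Omega_{\mathrm{pen}}(\mathcal A_{\mathrm{low}}-\mathcal A_{\mathrm{up}}),\tag{2}$$
where $\Omega_{\mathrm{pen}}$ has the same form as $\Omega_s$, with weights $\lambda_{\mathrm{pen}1},\lambda_{\mathrm{pen}2}$. The *training set penalty*, which allows different kernels, is
$$\mathcal P(\mathcal A)=\lambda_{\mathrm{pen}}\sum_{i=1}^n\bigl(f_{\mathcal A_{\mathrm{low}}}(X_i)-f_{\mathcal A_{\mathrm{up}}}(X_i)\bigr)^2.\tag{3}$$

**Proofs by projection.** The standard way to prove a representer theorem is to project onto the span of the data and show that the regularizer does not increase (Schölkopf et al., 2001; Argyriou and Dinuzzo, 2014). Representer theorems for operators were obtained by Abernethy et al. (2009). For PSD operators, see Wong and Zhang (2017), Marteau-Ferey et al. (2020), Muzellec et al. (2021) and Shali and van Waarde (2026). In the version used by Allain et al. (2026), the key step is the inequality
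$$\Omega(\Pi\mathcal T\Pi)\le\Omega(\mathcal T)\tag{4}$$
for an orthogonal projection $\Pi$. It compares two operators whose eigenvalues are in general different. Existence then follows by compactness in finite dimension, and uniqueness by strict convexity.

**Arguments by symmetry.** The ideas we use instead are classical. A unique minimizer inherits the symmetries of its problem, and symmetry is routinely used to block-diagonalize SDPs (Gatermann and Parrilo, 2004). Changing the sign of off-diagonal blocks by conjugation is the device behind pinching inequalities (Davis, 1957; Bhatia, 2000). Closest in spirit, Warmuth and Vishwanathan (2005) and Warmuth et al. (2012) use orthogonal invariance to express the vector or matrix parameter of a learning algorithm in terms of its instances. Our contribution is to turn these ideas into a complete proof for Problem (1).

## 3 A representer theorem by reflection

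Let $\mathbf k_s(x)=(k_s(X_i,x))_{i\in[n]}$, and let $\mathbf K_s=\mathbf V_s^\top\mathbf V_s$ be the Cholesky factorization of the kernel matrix. As in Allain et al. (2026), we take $\mathbf K_s$ invertible; Remark 3.2 removes this assumption. For $\mathbf A_s$ in the cone $\mathbb S^n_+$ of PSD matrices, set
$$\boldsymbol\Phi_s(x)=\mathbf V_s^{-\top}\mathbf k_s(x),\qquad \tilde f_{\mathbf A_s}(x)=\boldsymbol\Phi_s(x)^\top\mathbf A_s\boldsymbol\Phi_s(x).$$

**Theorem 3.1** (Allain et al., 2026, Theorems 3.1 and 3.3). *Suppose that $\lambda_{\mathrm{low}2},\lambda_{\mathrm{up}2}>0$, and that $b$ and all other weights are non-negative. Let $\mathcal P$ be zero, Penalty (2) or Penalty (3). Then Problem (1) has exactly one minimizer $\mathcal A^\star$, and*
$$f_{\mathcal A^\star_s}(x)=\boldsymbol\Phi_s(x)^\top\mathbf A_s^\star\boldsymbol\Phi_s(x)\qquad\text{for all } x \text{ and } s,$$
*where $(\mathbf A^\star_{\mathrm{low}},\mathbf A^\star_{\mathrm{up}})$ is the unique solution of the SDP*
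$$
\begin{aligned}
\min_{\mathbf A_s\in\mathbb S^n_+}\quad&\frac bn\sum_s\sum_{i=1}^n \tilde f_{\mathbf A_s}(X_i)+\sum_s\Omega_s(\mathbf A_s)+\mathcal P(\mathbf A)\\
\text{s.t.}\quad&\tilde f_{\mathbf A_s}(X_i)\ge r_{s,i}\quad\text{for all } s \text{ and } i.
\end{aligned}\tag{5}
$$

In (5), the penalty is evaluated on $\mathbf A_s$ and $\tilde f_{\mathbf A_s}$. The equivalent form $\mathbf k_s(x)^\top\mathbf B_s\mathbf k_s(x)$ of the solution is given by $\mathbf B_s=\mathbf V_s^{-1}\mathbf A_s^\star\mathbf V_s^{-\top}\succeq0$.

The proof, in Appendix A.1, replaces (4) with two identities. On self-adjoint Hilbert–Schmidt operators, each regularizer is the sum of $\lambda_1|t|+\lambda_2t^2$ over the eigenvalues $t$. Hence, for any orthogonal operator $\mathcal R$,
$$\Omega(\mathcal R\mathcal T\mathcal R^{-1})=\Omega(\mathcal T),\qquad \Omega(\mathcal T\oplus\mathcal T')=\Omega(\mathcal T)+\Omega(\mathcal T').\tag{6}$$
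Split the minimizer into blocks along the span of the data and its orthogonal complement. The first identity and uniqueness eliminate the off-diagonal blocks. The second identity eliminates the block on the complement.

**Comparison with the projection proof.** The table shows what becomes of each part of the earlier argument. The numbering in the middle column is that of Allain et al. (2026).

| Task | Projection proof | Reflection proof |
|---|---|---|
| Locating the solution | Inequality (4) (Lemma A.3), checked again for the indefinite difference (Theorem A.9) | Identities (6) |
| Existence | Equality of two infima, restriction to a ball, compactness (Proposition A.4) | Parallelogram law |
| Uniqueness | A separate appeal to strict convexity | The same use of the parallelogram law |
| Matrix form | Coefficient matrices, then an isometry (Lemma A.5, Proposition A.6) | The upper-left block |

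The last row is a saving of notation, which the projection proof could also adopt. The first three rows change the argument. Inequality (4) is classical, but here it is superfluous, because the convexity needed for uniqueness already locates the solution. In exchange, we use lower semi-continuity of the nuclear norm, which follows from the same formula as its convexity.

**Remark 3.2** (Singular kernel matrices). If $\mathbf K_s$ has rank $d_s<n$, let $\boldsymbol\Phi_s(x)$ list the inner products of $\phi_s(x)$ with an orthonormal basis of $\operatorname{span}\{\phi_s(X_i)\}_i$. Use one common basis under Penalty (2). Theorem 3.1 and its proof then hold with matrices of size $d_s$, provided that $r_{s,i}\le0$ whenever $k_s(X_i,X_i)=0$. Without this condition, Problem (1) is infeasible.

**Remark 3.3** (Other losses). The proof applies unchanged to any finite number of operators and to any convex, lower semi-continuous loss of the training values that is bounded below, as long as some tuple of operators has finite cost.

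## 4 Conclusion

The representer theorem for penalized kSoS follows from uniqueness of the minimizer and one reflection. The coupling between the two bands adds no difficulty, since the reflection acts on the difference of the operators as it does on each of them.

The method does rely on convexity. It therefore does not reach the non-convex problems allowed in the auxiliary Theorem A.2 of Allain et al. (2026), a result that our proof bypasses. For completeness, Appendix A.2 proves that result too, by a condensed form of the classical argument.

## Impact statement

This note concerns the proof of a known theorem and changes no algorithm.

## A Proofs

We first fix coordinates and prove two standard facts. Section A.1 then proves Theorem 3.1. Section A.2 treats non-convex problems and is not needed for that theorem.

**Coordinates.** The vectors $e_{s,j}=\sum_i(\mathbf V_s^{-1})_{ij}\,\phi_s(X_i)$ have Gram matrix $\mathbf V_s^{-\top}\mathbf K_s\mathbf V_s^{-1}=\mathbf I_n$. They form an orthonormal basis of $\operatorname{span}\{\phi_s(X_i)\}_i$, and $\langle e_{s,j},\phi_s(x)\rangle=\boldsymbol\Phi_s(x)_j$. Using this basis, write $\mathcal H_s=\mathbb R^n\oplus\mathcal N_s$, where $\mathcal N_s$ is the orthogonal complement of the span. A self-adjoint operator then has the block form
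$$\mathcal A_s=\begin{pmatrix}\mathbf A_s&\mathcal C_s\\ \mathcal C_s^*&\mathcal D_s\end{pmatrix}.$$
Since $\phi_s(X_i)$ has no component in $\mathcal N_s$,
$$f_{\mathcal A_s}(X_i)=\tilde f_{\mathbf A_s}(X_i)\quad\text{for all } i.\tag{7}$$
Moreover, $f_{\mathbf A_s\oplus0}(x)=\tilde f_{\mathbf A_s}(x)$ for every $x$.

**Fact 1** (Moreau, 1965). *Let $G$ be a convex, lower semi-continuous function on a Hilbert space, bounded below and not identically $+\infty$. Then $J=G+\|\cdot\|^2$ has exactly one minimizer.*

*Proof.* Convexity and the parallelogram law, applied at the midpoint of $a$ and $a'$, give
$$\tfrac14\|a-a'\|^2\le\tfrac12\bigl(J(a)+J(a')\bigr)-\inf J .$$
So any two minimizers coincide, and a minimizing sequence is Cauchy. Its limit is a minimizer by lower semi-continuity. ∎

**Fact 2.** *The nuclear norm is convex and lower semi-continuous on the space of self-adjoint Hilbert–Schmidt operators.*

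*Proof.* Write $\mathcal T=\sum_jt_j\,u_j\otimes u_j$ with orthonormal $u_j$. If $\mathcal Z$ has finite rank and operator norm at most $1$, then $\langle\mathcal T,\mathcal Z\rangle_F=\sum_jt_j\langle u_j,\mathcal Zu_j\rangle\le\sum_j|t_j|$. The choice $\mathcal Z=\sum_{j\le m}\operatorname{sign}(t_j)\,u_j\otimes u_j$ gives $\sum_{j\le m}|t_j|$. Thus $\|\mathcal T\|_\star=\sup_{\mathcal Z}\langle\mathcal T,\mathcal Z\rangle_F$ is a supremum of continuous linear forms. ∎

### A.1 Proof of Theorem 3.1

**First step: there is exactly one minimizer.** Because $\lambda_{s2}>0$, every pair of finite cost lies in the Hilbert space of pairs of self-adjoint Hilbert–Schmidt operators, with squared norm $\|\mathcal A\|^2=\sum_s\lambda_{s2}\|\mathcal A_s\|_F^2$. On this space, let $J$ equal the objective of (1) at feasible pairs and $+\infty$ elsewhere.

Each map $\mathcal A\mapsto\langle h,\mathcal A_sh\rangle$ is linear and continuous, so the PSD and coverage constraints define a closed convex set. On that set, every term of $G=J-\|\cdot\|^2$ is non-negative, and is either continuous and convex or covered by Fact 2. The pair $\mathcal A_s=t\mathbf I_n\oplus0$ has training values $t\,k_s(X_i,X_i)$, so for large $t$ it is feasible and has finite cost. By Fact 1, $J$ has a unique minimizer $\mathcal A^\star$. Denote its blocks by $\mathbf A_s^\star,\mathcal C_s,\mathcal D_s$.

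**Second step: $\mathcal C_s=0$.** Conjugate each operator by the reflection $\mathcal R_s=\mathbf I_n\oplus(-\mathrm{Id})$:
$$\mathcal R_s\mathcal A^\star_s\mathcal R_s=\begin{pmatrix}\mathbf A^\star_s&-\mathcal C_s\\ -\mathcal C_s^*&\mathcal D_s\end{pmatrix}.$$
The new operators are PSD. They have the same training values by (7), and the same regularizers by (6). This includes Penalty (2), because in that case $\mathcal R_{\mathrm{low}}=\mathcal R_{\mathrm{up}}$. The new pair is therefore a minimizer, and uniqueness gives $\mathcal C_s=-\mathcal C_s$.

**Third step: $\mathcal D_s=0$.** We now have $\mathcal A_s^\star=\mathbf A_s^\star\oplus\mathcal D_s$. The pair $(\mathbf A_s^\star\oplus0)_s$ is PSD and has the same training values, so (6) gives
$$J(\mathcal A^\star)=J\bigl((\mathbf A_s^\star\oplus0)_s\bigr)+\sum_s\Omega_s(\mathcal D_s)+\Omega_{\mathrm{pen}}(\mathcal D_{\mathrm{low}}-\mathcal D_{\mathrm{up}}),$$
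where the last term is present only under Penalty (2). Minimality and $\lambda_{s2}>0$ force $\mathcal D_s=0$.

Hence $\mathcal A_s^\star=\mathbf A_s^\star\oplus0$, and $f_{\mathcal A_s^\star}=\tilde f_{\mathbf A_s^\star}$ everywhere. Problem (5) is the restriction of Problem (1) to pairs of the form $(\mathbf A_s\oplus0)_s$, so $(\mathbf A_s^\star)_s$ is its unique solution. ∎

### A.2 Non-convex losses and regularizers

The proof in this section is the projection argument of Marteau-Ferey et al. (2020), with the usual proof of Cauchy interlacing written out. We claim no new idea in it.

**Proposition A.1** (Allain et al., 2026, Theorem A.2). *Let $L:\mathbb R^{np}\to\mathbb R\cup\{+\infty\}$ be lower semi-continuous and bounded below. For $s\in[p]$, let $q_s:\mathbb R_+\to\mathbb R_+$ be non-decreasing, lower semi-continuous and unbounded, with $q_s(0)=0$. Set $\Omega_s(\mathcal A_s)=\operatorname{Tr}q_s(\mathcal A_s)$ if $\mathcal A_s$ is compact, and $+\infty$ otherwise. Then*
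$$L\bigl((f_{\mathcal A_s}(X_i))_{s,i}\bigr)+\sum_{s=1}^p\Omega_s(\mathcal A_s)$$
*attains its infimum over $\prod_s\mathcal S_+(\mathcal H_s)$ at operators of the form $\sum_{i,j}(\mathbf B_s)_{ij}\,\phi_s(X_i)\otimes\phi_s(X_j)$ with $\mathbf B_s\in\mathbb S^n_+$.*

*Proof.* Use the block form above, with the basis of Remark 3.2 if $\mathbf K_s$ is singular. Let $\mathcal A_s$ be compact and PSD, and let $\mu_j$ denote the $j$-th largest eigenvalue. For $j\le\operatorname{rank}\mathbf K_s$, the span of the $j$ leading eigenvectors of $\mathbf A_s$ contains a unit vector $h$ orthogonal to the $j-1$ leading eigenvectors of $\mathcal A_s$. Therefore
$$\mu_j(\mathbf A_s)\le\langle h,\mathcal A_sh\rangle\le\mu_j(\mathcal A_s).$$
Replacing $\mathcal A_s$ by $\mathbf A_s\oplus0$ thus does not increase $\Omega_s$, and by (7) it does not change the loss. So it suffices to minimize over tuples of PSD matrices.

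On these tuples the objective is lower semi-continuous, because eigenvalues are continuous. Its sublevel sets are bounded, because $L$ is bounded below and $q_s(t)\to\infty$. The infimum is therefore attained, trivially so if it is $+\infty$. Finally, writing the basis as $e_{s,j}=\sum_i(\mathbf M_s)_{ij}\phi_s(X_i)$ gives the stated form with $\mathbf B_s=\mathbf M_s\mathbf A_s\mathbf M_s^\top\succeq0$. ∎
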